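# ALMOST SURE CONVERGENCE TO SADDLE POINTS IN THE GRADIENT FLOW OF A PROX-REGULAR FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almost every linear perturbation of a function with Lipschitz gradient has only nondegenerate critical points. For $\mathcal C^2$ functions it follows that almost no trajectory of the gradient flow converges to a saddle point. This conclusion fails for prox-regular functions. In every sufficiently high dimension there is a function with globally Lipschitz gradient, unbounded below, whose gradient flow converges to a nondegenerate saddle point for almost every linear perturbation and almost every initial point. For coercive functions the same can happen with probability arbitrarily close to one. If the dimension is large enough, the function can have any prescribed finite number of locally square integrable derivatives.

**Keywords.** Prox-regularity, tilt perturbations, gradient flows, saddle points, stable manifolds, strict twice epi-differentiability, Nikodym sets.

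*Mathematics Subject Classification.* Primary 49J52, 37D10; Secondary 90C26

## 1. Introduction

The simplest way to put a function $f:\mathbb R^n\to\mathbb R$ in general position is to replace it by a *tilt* $f_v(x)=f(x)-\langle v,x\rangle$ with $v$ chosen at random. The basic model of descent is then the flow
$$\dot x=-\nabla f(x)+v,\qquad x(0)=x_0. \tag{1.1}$$
For $f$ of class $\mathcal C^2$, Sard's theorem and the stable manifold theorem [11] show that, for almost every pair $(x_0,v)$, a bounded trajectory converges to a local minimizer. Lee et al. [6] made the stable manifold theorem a standard tool for the corresponding algorithms.

The theory of Poliquin and Rockafellar [10] suggests that prox-regularity might suffice here. They proved that prox-regular functions locally have Moreau envelopes with Lipschitz gradient, that their subgradient graphs are locally Lipschitz manifolds, and that their second-order epi-derivatives correspond to proto-derivatives of those graphs. Rademacher's theorem and the area formula can then take the place of Sard's theorem. We ask whether the second-order information obtained in this way, which is valid almost everywhere, determines where descent ends.

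It is enough to consider functions of class $\mathcal C^{1+}$, by which we mean differentiable with globally Lipschitz gradient. They are lower-$\mathcal C^2$, hence strongly amenable and prox-regular [10, Example 2.7], and (1.1) has a unique solution for them.

**Definition 1.1.** *A critical point $\bar x$ of $f_v$ is* nondegenerate *if $\nabla f$ is differentiable at $\bar x$ and $\nabla^2f(\bar x)$ is invertible. It is a* nondegenerate saddle point *if in addition this matrix has eigenvalues of both signs.*

**Theorem 1.2.** *For every $n\ge 4\cdot10^8+5$ there is a $\mathcal C^{1+}$ function $f$ on $\mathbb R^n$ such that, for almost every $(x_0,v)\in\mathbb R^n\times\mathbb R^n$, the solution of (1.1) converges to a nondegenerate saddle point of $f_v$.*

The function is unbounded below, and a coercive version is given in Corollary 6.2. We have not tried to minimize the dimension. No claim is made about discretizations of (1.1).

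The closest earlier work is that of Davis and Drusvyatskiy [4]. They exhibited a weakly convex function with a saddle point that attracts an open cone, and observed that tilting destroys this behavior. They then proved that randomly initialized, damped proximal point and proximal gradient methods converge only to local minimizers, for almost every tilt of a weakly convex *semialgebraic* problem. The stable manifold theorems of Cheridito, Jentzen and Rossmannek [3] and of Muşat and Boumal [9] relax the classical hypotheses, but they retain a small Lipschitz bound for the remainder near the saddle point. In Theorem 1.2 the saddle points move through a set of positive measure as $v$ varies, and they go on attracting.

The difficulty is as follows. Trajectories can be held only by regions where the Hessian differs from its value at the saddle point. By Lebesgue's differentiation theorem, those regions fill a vanishing proportion of space near almost every saddle point. Trajectories for a set of tilts of positive measure must therefore be compressed into thin sets, at a sequence of scales tending to zero. Our compression rests on the identity
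$$p=\zeta_p+\eta^{-1}\zeta_y,\quad y=\zeta_y+\eta\,\zeta_p\quad\Longrightarrow\quad y=\eta p .$$
With $\eta=e^{\varepsilon t}$, these curves solve a linear saddle equation with equilibrium $(\zeta_p,\zeta_y)$, yet at each time they lie in a subspace independent of the equilibrium. This is the kind of compression found by Bourgain [2] for curved Kakeya sets and by Minicozzi and Sogge [7] for Nikodym sets. While one block of variables is compressed, a potential supported near the thin set steers a second block into such a configuration at a finer scale. The blocks then exchange roles. The general idea of making a flow carry out a computation appears in Moore [8].

Section 2 contains the positive facts. Section 3 develops the means of steering when the tilt is unknown. The intended trajectories are laid out in Section 4 and realized in Section 5 for a set of tilts of positive measure. Section 6 passes to full measure.

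## 2. Generic Critical Points

**Proposition 2.1.** *Let $f$ be $\mathcal C^{1+}$ and let $Z$ be a null set. For almost every $v$, the critical points of $f_v$ are nondegenerate and lie outside $Z$, and every bounded solution of (1.1) converges to one of them.*

**Proof.** The Lipschitz mapping $\nabla f$ is differentiable almost everywhere and carries null sets to null sets. By the area formula it also carries $\{\det\nabla^2f=0\}$ to a null set [5]. This gives the first assertion. Nondegenerate critical points are isolated, while the limit set of a bounded trajectory is a connected set of critical points. $\square$

Poliquin and Rockafellar distinguish twice epi-differentiability from its strict form, in which the base point may move. The strict form is enough for avoiding a saddle point.

**Proposition 2.2.** *Let $f$ be $\mathcal C^{1+}$ and let $\bar x$ be a nondegenerate saddle point of $f_v$. If $f$ is strictly twice epi-differentiable at $\bar x$ for $v$, the initial points of the trajectories converging to $\bar x$ form a null set.*

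**Proof.** By [10, Corollary 6.2(b)], the hypothesis means that the mappings $\xi\mapsto[\nabla f(x+t\xi)-\nabla f(x)]/t$ converge graphically as $t\searrow0$ and $x\to\bar x$. Being equi-Lipschitz, they converge uniformly on bounded sets, necessarily to $A=\nabla^2f(\bar x)$. The difference $\delta$ of two trajectories that remain in a small closed ball around $\bar x$ thus satisfies $|\dot\delta+A\delta|\le\frac12|A\delta|$. Hence
$$\tfrac{d}{dt}\langle A\delta,\delta\rangle\le-|A\delta|^2 .$$
If $\langle A\delta,\delta\rangle$ were negative initially, it would tend to $-\infty$. The points whose trajectories remain in the ball therefore meet each line parallel to a negative eigenvector at most once, and they form a null set. The time-$t$ maps of (1.1) are bi-Lipschitz, so the assertion follows. $\square$

## 3. Steering with an Unknown Tilt

A *$\rho$-cutoff* of a set is a smooth function with values in $[0,1]$ that equals $1$ within distance $\rho$ of the set, vanishes beyond distance $2\rho$, and has derivatives of order $k$ of size $O(\rho^{-k})$. Mollification provides one for any set. We fix a smooth $\psi\ge0$ with support in $(0,1)$ and integral $1$, and write $\mathbb B$ for the closed unit ball.

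**Lemma 3.1.** *For $a>0$ and $b\in\mathbb R$ there are $M>0$ and a smooth family of symmetric $2\times2$ matrices $A(t)$, supported in $(0,M)$, such that for every $w\in\mathbb R^2$ the solutions of $\dot\xi=A(t)\xi+w$ satisfy $\xi(M)=a\xi(0)+bw$.*

**Proof.** Let $\mathcal G$ be the set of all maps $\xi\mapsto S\xi+Qw$ that arise from such families. It is closed under composition. The choice $A=\psi\log S$ shows that every positive definite $S$ occurs as a linear part.

Every matrix with positive determinant is a product of positive definite ones (cf. Ballantine [1]). Indeed, the polar decomposition $S_1S_2=US_3$ of a product of two noncommuting positive definite matrices represents a rotation $U\ne I$ in this way. Deforming $S_1$ to $I$ yields an arc of rotations, and powers yield all rotations.

If $G\in\mathcal G$ has linear part $S$, take $G'\in\mathcal G$ with linear part $-S^{-1}$. Then $(G'G)^2$ is the identity, so $\mathcal G$ is a group. The choice $A=0$ now gives the translations by $tw$ for all real $t$. Conjugation gives the translations by $tSw$ whenever $\det S>0$, and such matrices $S$ span all matrices. Thus every $Q$ occurs with every $S$ of positive determinant. $\square$

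We call this operation the *move* $(a,b)$. It comes from the potential $\frac12\langle A(t)\xi,\xi\rangle$ and can be applied blockwise in any even dimension. Moves allow an arbitrary table of values to be evaluated in logarithmic time.

**Lemma 3.2.** *For each even $k$ there is $R\ge1$ such that the following holds for all small $\sigma>0$. Let $\Omega\subset\mathbb B\times\mathbb R^4$, where $\mathbb B\subset\mathbb R^k$. Let $F:\Omega\to\mathbb B$ have finite range, and suppose that points with different values are at distance at least $\sigma$. Then there are $M\le R\log(1/\sigma)$, independent of $F$, and a smooth function $\varphi(t,\xi,m)$ vanishing for $t\notin(0,M)$, with these properties.*

(a) *For $|\xi|\le2R$ its derivatives of order at most two are bounded independently of $\sigma$ and $F$, and $|\nabla_m\varphi|\le\sigma^2$.*

(b) *If $(w,m(t))\in F^{-1}(b)$ for all $t$, $|\xi(0)|\le1$, and $|\dot\xi-w-\nabla_\xi\varphi(t,\xi,m(t))|\le\sigma^{10}$, then $|\xi(t)|<R$ throughout and $|\xi(M)-b|\le\sigma$.*

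**Proof.** Choose an integer $i$ with $\theta=2^{-i}\in(\sigma^5/2,\sigma^5]$. Put $G(\xi,m)=\sum_b\chi_b(\xi,m)\langle b,\xi\rangle$, where $\chi_b$ is a $\sigma/5$-cutoff of $F^{-1}(b)$. The terms have disjoint supports.

We concatenate five operations. Each single move is carried out with error $O(\sigma^{10})$.

1. Apply the move $(\frac12,0)$ a total of $2i$ times. Then $\xi=O(\sigma^{10})$.
2. Wait one unit of time with $\varphi=0$. Then $\xi=w+O(\sigma^{10})$.
3. On the next unit interval, with time measured from its start, take $\varphi=\theta\,(10/\sigma)\,\psi(10t/\sigma)\,G$. While this pulse lasts, $\xi$ stays within $\sigma/5$ of $w$, so $\nabla_\xi G=b$. Afterwards $\xi=2w+\theta b+O(\sigma^{10})$.
4. Apply $(1,-2)$. Then $\xi=\theta b+O(\sigma^{10})$.
5. Apply $(2,0)$ a total of $i$ times. Then $\xi=b+O(\sigma^5)$.

The state stays bounded throughout. The derivatives of the pulse of order $l\le2$ are $O(\sigma^{4-l})$, which gives (a). $\square$

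Time will be read from a moving coordinate whose equilibrium is known only approximately. The next lemma measures the resulting error in the rate.

**Lemma 3.3.** *There is an absolute constant $R$ such that the following holds. Let $0<\varepsilon\le1$ and $\Lambda\ge1$, and let $\tau>0$ be small with $\Lambda\tau\log(1/\tau)\le1$. There are $\kappa\in[\varepsilon/2,3\varepsilon]$, $M\le R\log(1/\tau)$ and*
$$\varphi^\circ(t,\xi)=\tfrac12\langle A(t)\xi,\xi\rangle+\Lambda\langle b(t),\xi\rangle,\qquad\xi\in\mathbb R^2,$$
*where $A$ and $b$ are smooth, supported in $(0,M)$, and bounded in $\mathcal C^2$ by an absolute constant, with the following property. Suppose that*
$$\dot\xi=(1+e(t))(w+\nabla_\xi\varphi^\circ),\qquad |w|\le1,\qquad\xi(0)=w+O(\tau),$$
*where $e=O(\tau)$ on $[0,M]$, and $e=\lambda\tau e^{\varepsilon t}+O(\tau^2)$ on $[0,1]$ with $|\lambda|\le1$. Then $\xi=O(\Lambda)$ throughout, and $\xi(M)=\kappa\Lambda\lambda e_1+O(1)$, where $e_1=(1,0)$.*

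**Proof.** On $[0,1]$ take $A=0$ and $b=-\psi'e_1$. Then
$$\xi(1)=2w+\kappa_0\Lambda\lambda\tau e_1+O(\tau),\qquad\kappa_0=\varepsilon\int\psi(t)e^{\varepsilon t}dt\in[\varepsilon,3\varepsilon].$$
From then on take $b=0$. Apply $(1,-2)$, and then apply $(2,0)$ a total of $i$ times, where $2^i\tau\in(\frac12,1]$.

The factor $1+e$ causes an error $O(\tau(1+|\xi|))$ in each move. The state $\xi_l$ after $l$ doublings is therefore $O(2^l\Lambda\tau)$, and
$$2^{-i}\xi_i=\kappa_0\Lambda\lambda\tau e_1+O(\tau+i\Lambda\tau^2).$$
Take $\kappa=2^i\tau\kappa_0$. $\square$

## 4. Model Trajectories

Fix $N=20000$ and an integer $d\ge1000N$. Let $R$ serve in Lemmas 3.2 and 3.3 for $k=10d$, and put $\varepsilon=1/(20RN)$. We work in dimension $n=20d+5$, with coordinates
$$x=(u,X^0,X^1,m^0,m^1),\qquad u\in\mathbb R,\quad X^i\in\mathbb R^{10d},\quad m^i\in\mathbb R^2 .$$
Superscripts are read modulo $2$. Each block $X^i$ splits as $(p,q,s,y)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^{7d}\times\mathbb R^d$.

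Let $H$ be diagonal, with entries $\varepsilon$ on the variables $u,p,q,s$, entries $-\varepsilon$ on the variables $y$, and entries $1$ on $m=(m^0,m^1)$. The same letter denotes its restriction to a block. Put $f_0(x)=\frac12\langle Hx,x\rangle$. For $f=f_0-W$ and $v=Hz$, equation (1.1) reads
$$\dot x=-H(x-z)+\nabla W(x). \tag{4.1}$$
A *frame* is a coordinate system obtained by translating the variables $u,X^0,X^1$ and rotating the eigenspace of $H$ for $\varepsilon$. Equation (4.1) has the same form in every frame. The coordinates of $z$ in a frame are written $z_u,z^i,z_m^i$.

Take $h_0>0$ small and let $h_{j+1}=h_j^{1+1/N}$. At *generation* $j$, where we usually omit the subscript, put
$$\Delta=h^{300N},\quad \omega=\Delta h,\quad\rho=\Delta h^{210},\quad P=\Delta h^{240},\quad\nu=\Delta h^{15000},\quad\tau=h^N .$$
Define also $r_j=e^{-\varepsilon t_j}=h_j^{10N}$ and $L_j=\tau_jr_{j+1}$. Then
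$$\begin{gathered}\Delta_{j+1}=\Delta h^{300},\qquad \Delta_{j-1}\le\Delta h^{-300},\qquad \Delta_{j+4}\ge\Delta h^{1201},\\ r_{j+1}=r_jh^{10},\qquad L_{j+1}\ge h^{12}L_j,\qquad \Delta/r_{j+1}\le\tau^{200}.\end{gathered} \tag{4.2}$$
Constants in $O(\cdot)$ may depend on $d$ but not on $j$ or $h_0$. We take $h_0$ so small that each such constant can be absorbed by a factor $1/h$.

Let $J=[t_{j+1}-h^2,t_{j+1}]$. Fix a smooth $g=g_j\ge0$ supported in the middle half of $J$, with $\int g=h^5$ and $g^{(i)}=O(h^{3-2i})$. Put $\eta_t=h^5e^{\varepsilon(t-t_{j+1})}$.

**Lemma 4.1.** *Given* offsets *$\beta\in[0,\Delta]^d$ and $c\in[0,\Delta]^{7d}$, there are solutions $\Xi_t(\zeta)=(p,q,s,y)$ of*
$$\dot X=-H(X-\zeta)+g(t)\nabla\langle q,y\rangle,\qquad t\in\mathbb R, \tag{4.3}$$
*which are affine in $\zeta\in\mathbb R^{10d}$ and have the following properties for $\zeta=O(\Delta)$.*

(a) *$y-\eta_tp=-\beta$ for $t\le t_{j+1}-h^2$.*

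(b) *$s=c+O(h^2\Delta)$ and $q,y=O(\Delta)$ for $t\in J$.*

(c) *$\Xi_t(\zeta)-\zeta$ has size $O(\Delta/\eta_t)$ and Lipschitz constant $O(1/\eta_t)$ in $\zeta$.*

(d) *For $t\ge t_{j+1}$ one has $\Xi_t(\zeta)=\zeta+e^{-\varepsilon t}a(\zeta)$, where $a(\zeta)$ has no $y$-component.*

**Proof.** Take
$$p=\zeta_p+\eta_t^{-1}(\zeta_y+\beta),\qquad s=\zeta_s+e^{-\varepsilon(t-t_{j+1})}(c-\zeta_s).$$
Solve the equations for $(q,y)$ with $y=\zeta_y$ and $q=\bar q$ at time $t_{j+1}$. At the left endpoint of $J$, variation of constants gives
$$y-\zeta_y=-h^5\big[\bar q+O\big(h^2(|\bar q|+|\zeta|)\big)\big],$$
and this expression is linear in $(\bar q,\zeta)$. We can therefore choose $\bar q=O(|\zeta|)$, linear in $\zeta$, so that $y=\zeta_y+\eta_t\zeta_p$ at that endpoint. The same formula then holds at all earlier times. The four properties follow from these formulas. $\square$

Let $V_0$ be the ball of radius $\tau_1^2P_1$ around the origin, and fix an integer $A\ge40Rd$. We construct nested finite partitions of $V_0$, whose members are called *bundles*. A bundle $B$ of generation $j$ carries

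- a frame, and offsets $(\beta,c)$, which determine a mapping $\Xi$;
- a coset $\mathcal Z$ of $AP_{j+1}\mathbb Z^{10d}$ in $P_{j+1}\mathbb Z^{10d}$;
- a coset $\mathcal M$ of $\lceil h^{-21}\rceil P_j\mathbb Z^2$ in $P_j\mathbb Z^2$.

In its frame, every $z\in B$ will satisfy
$$|z_u|\le L_j,\quad|z^j|\le d\Delta_j,\quad\operatorname{dist}(z^j,\mathcal Z)\le dP_{j+1},\quad\operatorname{dist}(z^j_m,\mathcal M)\le P_j. \tag{4.4}$$
The signs $-$ and $+$ mark the data of the parent and of a child. A bundle and its parent will have the same coordinates $X^{j+1}$.

The only bundle of generation $1$ is $V_0$, with the original frame, zero offsets, and cosets through the origin. For it we set $\Xi^-_t(\zeta)=\zeta$ and $\mathcal Z^-=AP_1\mathbb Z^{10d}$.

The *model trajectory* of $z\in B$ is
$$\gamma_j(z,t)=\big(z_u+e^{-\varepsilon t},\ \Xi_t(z^j),\ \Xi^-_t(z^{j+1}),\ z_m\big),\qquad t\ge t_j,$$
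where block $j$ is listed before block $j+1$. Let $T_0=t_{j+1}-\varepsilon^{-1}\log(1/h)$. By Lemma 4.1(c),
$$\Xi_t^--I\ \text{ has Lipschitz constant at most }\tfrac12\quad\text{for }t\ge T_0-1. \tag{4.5}$$

To define the children of $B$, choose a cubic grid of mesh $\Delta_{j+4}$ in the variables $(X^{j+1},m^{j+1})$ and a grid of mesh $L_{j+1}$ in $u$. For $z\in B$, let $(\hat z,\hat m)$ and $\hat u$ be the centers of the cells containing $z$. With ties broken by a fixed rule, let

- $o$ be the point of $\Delta_{j+1}\mathbb Z^{10d}$ nearest to $\hat z$;
- $\mathcal Z^+$ be the coset through the point of $P_{j+2}\mathbb Z^{10d}$ nearest to $\hat z-o$;
- $\mathcal M^+$ be the coset through the point of $P_{j+1}\mathbb Z^2$ nearest to $\hat m$.

A child consists of the points having the same $(o,\hat u,\mathcal Z^+,\mathcal M^+)$. To obtain its frame, move the origin to $u=\hat u$, $X^{j+1}=o$. Then rotate the $u$-axis to the direction $e_u+a$, within the plane of $e_u$ and $a$. Here $e_u$ is the unit vector of the $u$-axis, and $a=a^-(o)$ is the vector of Lemma 4.1(d), regarded as lying in block $j+1$.

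**Lemma 4.2.** *The children satisfy (4.4). In the frame of $B$, for $t\ge t_{j+1}$,*
$$\gamma_{j+1}(z,t)=\big(z_u+e^{-\varepsilon t},\ \Xi_t(z^j),\ \Xi^-_t(o)+\Xi^+_t(z^{j+1}-o),\ z_m\big)+O(\nu). \tag{4.6}$$
*Consequently $|\gamma_i(z,t)-\gamma_j(z,t)|\le2P_j$ whenever $i>j$ and $t\ge t_i$.*

**Proof.** Lemma 4.1(c) gives $|a|r_j=O(\Delta h^{-305})$, so $|a|\le\tau^{100}$. Consider points with $|u-\hat u|\le3r_{j+1}$ and $|X^{j+1}-o|\le\Delta h^{-310}$. Their new coordinates differ from
$$u-\hat u,\qquad X^{j+1}-o-a(u-\hat u)$$
by $O(|a||X^{j+1}-o|+|a|^2|u-\hat u|)=O(\tau\Delta)$.

Moreover $|a||z_u-\hat u|=O(\tau\Delta h^{-305})$. Up to errors of this size, the new coordinates of $z$ are thus $z_u-\hat u$ and $z^{j+1}-o$. This gives (4.4).

Apply the same formulas to the point displayed in (4.6), using $\Xi^-_t(o)=o+e^{-\varepsilon t}a$ and the Lipschitz bound $O(h^{-16})$ for $\Xi^+_t$. This gives (4.6). Together with (4.5) it yields $|\gamma_{j+1}-\gamma_j|=O(\Delta_{j+1}h^{-16})\le P_j$, and we sum over the generations. $\square$

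**Lemma 4.3.** *Fix $x$ and $t\in[t_j,t_{j+1}]$. Call a bundle of generation $j$* close *if $|\gamma_j(z,t)-x|\le\Delta$ for some point $z$ of it and some choice of its offsets. There are at most $h^{-61N-200d}$ close bundles. If $t\in J$, there are at most $h^{-61N-5d}$.*

**Proof.** Let $B_1\supset\dots\supset B_j$ be the ancestry of a close bundle. We count the choices of $B_i$ given $B_{i-1}$. There are $O(h_i^{-54})$ choices for $\hat u$ and the two cosets.

Lemma 4.2 gives $|\gamma_i(z,t)-x|\le2\Delta_i$. By (4.6) for $B_{i-1}$, the point $\Xi_t^-(o)$ lies within $O(\Delta_i(1+1/\eta_t))$ of a point determined by $x$ and $B_{i-1}$, where $\eta_t$ refers to generation $i$. By (4.5), different $o$ give points at least $\Delta_i/2$ apart. The number of choices of $o$ is therefore

- $O(1)$ for $i\le j-2$;
- $O(h^{-50d})$ for $i=j-1$;
- $O(h^{-150d})$ for $i=j$.

If $t\in J$, the number is $O(1)$ for $i=j-1$ as well. For $i=j$ it is then $O(h^{-5d})$, because by Lemma 4.1(b) only the $p$-component is large.

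Finally, $\prod_{i\le j}h_i^{-60}\le h^{-60(N+1)}\le h^{-61N}$. $\square$

For a bundle $B$ of generation $j$, put
$$\Sigma_B=\gamma_j\big(B\times[t_j,t_{j+1}-h^2]\big),\qquad\Sigma'_B=\gamma_j(B\times J).$$

**Proposition 4.4.** *The grids and offsets can be chosen so that the following hold at every generation $j$, for all $z$ in a set $V\subset V_0$ of positive measure.*

(a) *The distance of $z$ from the faces of each of the two grids of its bundle is at least $h$ times the mesh.*

(b) *For every bundle $B$ of generation $j$ that does not contain $z$, the curve $\gamma_j(z,[t_j,\infty))$ stays at distance at least $10\rho$ from $\Sigma_B$ and at least $10\omega$ from $\Sigma'_B$.*

*In addition, for $j\ge2$ the points within $2\rho$ of some $\Sigma_B$ or within $2\omega$ of some $\Sigma_B'$ can be made to have total measure $O(h^d)$.*

**Proof.** We proceed by generations. For $j=1$ condition (b) is void. For $j\ge2$ the bundles and their frames are already determined, and we choose their offsets independently and uniformly at random.

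Fix a point $x$. The model trajectories have speed at most $1$, so time can be sampled at steps of length at most $\rho$, using at most $\rho^{-2}$ values. Suppose $x$ is within $11\rho$ of $\Sigma_B$. Then $B$ is close at a sampled time $t$. By Lemma 4.1(a), its offset $\beta$ lies within $O(\rho)$ of a point determined by $x$, $t$ and the frame of $B$. This has probability $O(h^{210d})$.

Likewise, if $x$ is within $11\omega$ of $\Sigma'_B$, then $B$ is close at a sampled time in $J$. By Lemma 4.1(b), its offset $c$ lies within $O(\omega)$ of the $s$-coordinate of $x$. This has probability $O(h^{7d})$.

By Lemma 4.3, the sum of these probabilities over all bundles and sampled times is
$$O\big(\rho^{-2}h^{2d-61N}\big)\le\rho h^d .$$

Now fix $z$ and condition on the offsets of its own bundle. Its model trajectory has length at most $1$ and is covered by $2/\rho$ balls of radius $\rho$. Hence (b) fails with probability at most $2h^d$. By Fubini's theorem and Markov's inequality, some choice of offsets makes (b) fail only on a fraction $O(h^d)$ of $V_0$ and also gives the asserted measure bound.

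Next translate the grids at random. For each $z$, condition (a) fails with probability $O(h)$, so some choice loses only a fraction $O(h)$ of $V_0$. The total loss $\sum_jO(h_j)$ is less than $1$. $\square$

## 5. An Attracting Family of Saddle Points

**Theorem 5.1.** *Put $r=r_1$. There are a $\mathcal C^{1+}$ function $W$ supported in $\frac r2\mathbb B$, a set $V\subset\frac r4\mathbb B$ of positive measure, and an open set $O\supset V+re_u$, with these properties.*

(a) *The Hessian of $f_0-W$ has a negative eigenvalue almost everywhere.*

(b) *For $z\in V$, every solution of (4.1) starting in $O$ stays in $2r\mathbb B$ and converges to $z$.*

**Proof.** Take $V$ from Proposition 4.4, and let $O$ be the open ball of radius $\tau_1P_1/2$ around $re_u$. Consider a bundle $B$ of generation $j$ that meets $V$. In its frame put
$$T=-\varepsilon^{-1}\log u,\qquad\ell=4dP,\qquad\sigma=h^{1000}.$$
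The variable $T$ will serve as time.

Take $\varphi^\circ$ and $\kappa$ from Lemma 3.3 with $\Lambda=h^{-19}$. Let $T_1-T_0$ be the duration in that lemma, and let $T_2-T_1$ be the duration in Lemma 3.2. By the choice of $\varepsilon$,
$$t_{j+1}-T_2\ge18N\log(1/h). \tag{5.1}$$

By (4.4), each $z\in V\cap B$ determines unique points $\zeta\in\mathcal Z^-$ and $\mu\in\mathcal M$ with $|z^{j+1}-\zeta|\le dP$ and $|z_m^j-\mu|\le P$. Let $\Omega_z$ be the set of all $(w,m)$ with
$$w=\frac{H(z^{j+1}-\zeta)}{\ell},\qquad\Big|m^{j+1}-\frac{z_m^{j+1}}\ell\Big|\le\sigma,\qquad\Big|m^j-\frac\mu\ell-\kappa h^{-18}\frac{z_u}{L_j}e_1\Big|\le\frac1h. \tag{5.2}$$
On $\Omega_z$ prescribe the value
$$F=\ell^{-1}\big[\Xi^-_{T_2}(o)+\Xi^+_{T_2}(\hat z-o)-\Xi^-_{T_2}(\zeta)\big], \tag{5.3}$$
where $o$ and $\Xi^+$ belong to the child containing $z$. By (4.5) and Lemma 4.1(c), $|F|\le1$.

For fixed $\zeta$, this value depends only on $(\hat z,\hat m,\hat u)$. If two points differ in these data, their sets (5.2) are at least $\sigma$ apart. For $\hat z$ and $\hat m$ this follows from Proposition 4.4(a) and the inequality $\varepsilon h\Delta_{j+4}/\ell\ge3\sigma$. If the values of $\hat u$ differ, the values of $z_u/L_j$ differ by at least $h^{13}$. The centers in the last condition of (5.2) are then at least $\kappa h^{-5}$ apart, whether or not the points $\mu$ agree. Thus Lemma 3.2 supplies a function $\varphi_\zeta$ for each $\zeta$ that occurs.

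With $\xi_\zeta=(X^{j+1}-\Xi^-_T(\zeta))/\ell$ and $\xi_\mu=(m^j-\mu)/\ell$, define
$$\begin{aligned}\Phi_B={}&\ell^2\vartheta_1(T)\sum_\zeta\chi_1(\xi_\zeta)\Big[\tfrac12\langle H\xi_\zeta,\xi_\zeta\rangle+\varphi_\zeta(T-T_1,\xi_\zeta,m/\ell)\Big]\\&+\ell^2\vartheta_0(T)\sum_\mu\chi_0(\xi_\mu)\Big[\tfrac12|\xi_\mu|^2+\varphi^\circ(T-T_0,\xi_\mu)\Big].\end{aligned}$$
Here $\vartheta_i$ is a $\tau$-cutoff of $[T_i,T_2]$, while $\chi_1$ and $\chi_0$ are an $R$-cutoff and an $h^{-20}$-cutoff of the origin. The spacing of the cosets and (4.5) ensure that the terms within each sum have disjoint supports.

Let $\chi_B$ be a $\rho$-cutoff of $\gamma_j((V\cap B)\times[T_0-1,t_{j+1}-1])$, and let $\chi'_B$ be an $\omega$-cutoff of $\gamma_j((V\cap B)\times J)$. Put
$$W_B=\chi_B\Phi_B+\chi_B'\,g(T)\langle q,y\rangle,\qquad W=\sum_BW_B,$$
where $q$ and $y$ belong to block $j$ and the sum runs over all generations. All the supports lie in $\frac r2\mathbb B$.

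**Claim 1.** *The supports of the $W_B$ are disjoint. If $z\in V\cap B$, then $W=W_B$ within distance $\rho$ of $\gamma_j(z,[t_j,t_{j+1}])$.*

*Proof of Claim 1.* Other bundles of generation $j$ are dealt with by Proposition 4.4(b).

By Lemma 4.2, a support from a later generation lies within $\rho$ of points $\gamma_j(z',t)$ with $z'\in V$ and $e^{-\varepsilon t}\le r_{j+1}/10$. Such points are at distance at least $10\rho$ from $\Sigma_B$ and $10\omega$ from $\Sigma'_B$. For $z'\notin B$ this is Proposition 4.4(b). For $z'\in B$ it follows by comparing $u$-coordinates. This proves disjointness and disposes of later generations.

For an earlier generation $i$, the neighborhood in question lies within $\rho_i$ of $\gamma_i(z,[t_{i+1},\infty))$. It therefore misses the supports belonging to the bundles of generation $i$ that do not contain $z$. In the frame of the one that does contain $z$, it has $u\le r_{i+1}+L_i+\rho_i$. This places it beyond the supports in $T$ of both terms of that bundle's potential.

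**Claim 2.** *The function $W$ is $\mathcal C^{1+}$, and (a) holds.*

*Proof of Claim 2.* For fixed $T$, the function $\Phi_B$ and its first two derivatives are $O(h^2\rho^2)$, $O(h\rho)$ and $O(1)$. On the support of $\chi'_B$, the corresponding bounds for $g(T)\langle q,y\rangle$ are $O(h\omega^2)$, $O(h\omega)$ and $O(h^3)$.

For both functions, the first and second derivatives in $T$ are at most $\Delta^2\tau^{-3}$, and the mixed second derivatives are at most $\Delta\tau^{-3}$. Since $T^{(i)}(u)=O(r_{j+1}^{-i})$ on the supports, (4.2) shows that for both functions
$$|\partial_u(\cdot)|\le\tau^3\Delta,\qquad|\nabla\partial_u(\cdot)|\le\tau^3. \tag{5.4}$$
Hence $\nabla^2W_B=\chi_B\nabla^2\Phi_B+O(h)=O(1)$.

The supports are disjoint, so the partial sums of $W$ have uniformly bounded Hessians. They converge in $\mathcal C^1$, and thus $W$ is $\mathcal C^{1+}$. Almost everywhere, $\nabla^2W$ equals either $0$ or one of the $\nabla^2W_B$. Since $\Phi_B$ does not depend on block $j$, the second derivative of $f_0-W_B$ in a $y$-direction of that block is $-\varepsilon+O(h)<0$.

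Now fix $z\in V$ and a solution of (4.1) starting in $O$. We show that for each $j$ there is an instant at which, in the frame of the bundle containing $z$, the components of $x-\gamma_j(z,t_j)$ satisfy
$$|(u,X^j)\text{-part}|\le\Delta_{j+2},\qquad|X^{j+1}\text{-part}|\le\Delta_{j+1}h^{-11},\qquad|m\text{-part}|\le\tau P. \tag{5.5}$$
For $j=1$ this holds at the start, by the choice of $V_0$ and $O$.

**Claim 3.** *If (5.5) holds for $j$, the solution stays within $\rho$ of $\gamma_j(z,[t_j,t_{j+1}])$ until $u=z_u+r_{j+1}$. At that instant (5.5) holds for $j+1$.*

*Proof of Claim 3.* We argue for as long as $X^j$, $X^{j+1}$ and $m$ stay within $\rho/2$ of $\Xi_T(z^j)$, $\Xi^-_T(z^{j+1})$ and $z_m$. The estimates below keep these deviations of size $O(h\rho)$, so the restriction never takes effect. The same continuity argument applies to the cutoffs $\chi_0$ and $\chi_1$.

The time $t$ defined by $u=z_u+e^{-\varepsilon t}$ differs from $T$ by $O(\tau)$. Claim 1 therefore applies, and each of $\chi_B,\chi_B'$ equals $1$ near the solution whenever the factor it multiplies is active. By (5.4),
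$$\dot T=1-z_ue^{\varepsilon T}+O(\tau^2).$$
We use $T$ as independent variable. The equations for the remaining coordinates are then multiplied by $1+e(T)$, where
$$e(T)=z_ue^{\varepsilon T}+O(\tau^2)=O(\tau).$$
Their right sides are $O(\Delta h^{-310})$, so this factor introduces an error of at most $\nu$. Shifting the time in $\Xi$ or $\Xi^-$ by $O(\tau)$ also introduces an error of at most $\nu$.

*Block $j$.* It satisfies (4.3), with $\zeta=z^j$, up to an error $\nu$. The propagator of that equation over the whole interval is $O(h^{-10})$. Thus
$$X^j=\Xi_T(z^j)+O(\Delta_{j+2}h^{-10}). \tag{5.6}$$

*The variables $m$.* They relax toward $z_m$ until $\vartheta_0$ is switched on. At $T_0$ we consequently have $\xi_\mu=w+O(\tau)$, where $w=(z_m^j-\mu)/\ell$. On $[T_0,T_1]$ the equation of Lemma 3.3 holds, with $\lambda=hz_u/L_j$. Hence $\xi_\mu=O(h^{-19})$ there, and
$$\xi_\mu(T_1)=\kappa h^{-18}(z_u/L_j)e_1+O(1).$$
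On $[T_1,T_2]$ the variable $\xi_\mu$ moves by $O(\log(1/h))$. By Lemma 3.2(a), $m^{j+1}$ stays within $\ell\sigma$ of $z_m^{j+1}$. So $m/\ell$ satisfies the last two conditions of (5.2) throughout $[T_1,T_2]$. After $T_2+2\tau$ the variables $m$ relax again. By (5.1), their final distance from $z_m$ is at most $\rho h^{5N}\le\tau_{j+1}P_{j+1}$.

*Block $j+1$.* Until $\vartheta_1$ is switched on, its distance from $\Xi^-_T(z^{j+1})$ is at most $\Delta_{j+1}h^{-22}\le P$. With (4.5) this gives $|\xi_\zeta(T_1)|\le1$.

On $[T_1,T_2]$, the term $\frac12\langle H\xi_\zeta,\xi_\zeta\rangle$ cancels the linear part of the equation. Since $\Xi^-_T(\zeta)$ solves $\dot X=-H(X-\zeta)$, we are left with
$$\frac{d\xi_\zeta}{dT}=\frac{H(z^{j+1}-\zeta)}\ell+\nabla_\xi\varphi_\zeta+O(\nu/\ell),$$
and the last term is below $\sigma^{10}$. By Lemma 3.2, $|\xi_\zeta|<R$ on this interval, and $\xi_\zeta(T_2)$ is within $\sigma$ of the value (5.3).

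Now $\ell\sigma\le\Delta_{j+4}$ and $\hat z-z^{j+1}=O(\Delta_{j+4})$, while $\Xi^+_{T_2}$ has Lipschitz constant at most $h^{-17}$. At $T_2$, therefore, $X^{j+1}$ is within $O(\Delta_{j+4}h^{-17})$ of
$$\Xi^-_T(o)+\Xi^+_T(z^{j+1}-o).$$
Up to time $t_{j+1}$ this expression solves $\dot X=-H(X-z^{j+1})$, and it lies within $P$ of $\Xi_T^-(z^{j+1})$. Switching off $\vartheta_1$ causes an error $O(\tau\ell)$, and the remaining time amplifies errors by $O(1/h)$. The final error is thus $O(\Delta_{j+4}h^{-18})\le\Delta_{j+3}/2$.

Comparison with (4.6) and (5.6) now gives (5.5) for $j+1$, because the change of frame is an isometry of the variables $(u,X^{j+1})$. This proves Claim 3.

The neighborhoods in Claim 3 lie in $2r\mathbb B$ and shrink to $z$. The times spent in them have infinite sum. This proves (b). $\square$

## 6. From Positive Measure to Full Measure

Let $E$ be the eigenspace of $H$ for $-\varepsilon$, and fix a unit vector $e\in E$. We first place the attracting family in the path of trajectories that leave the origin along $e$.

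**Lemma 6.1.** *There are a $\mathcal C^{1+}$ function $\Psi$ with compact support in $\{|x|\ge1\}$, a set $V'$ with Lebesgue density $1$ at the origin, and $\theta>0$, with these properties.*

(a) *The Hessian of $f_0+\Psi$ has a negative eigenvalue almost everywhere.*

(b) *If $v\in V'$, $|v|\le\theta$ and $|x_0-e/2|\le\theta$, the solution of (1.1) for $f_0+\Psi$ is bounded and stays in $\{|x|\ge\frac14\}$.*

**Proof.** Write $x=\alpha e+ue_u+x'$ with $x'\perp e,e_u$, and put
$$D(\alpha,u)=\tfrac\varepsilon2(\alpha-3)^2+\tfrac\varepsilon2\alpha^2-\varepsilon u^2-3\varepsilon .$$
Choose a smooth $\chi(\alpha,u)$ with values in $[0,1]$ and support in $[1,5]\times[-2,2]$. Let it be even in $u$, equal to $1$ on $[2,4]\times[-1,1]$, and nondecreasing in $\alpha$ on $[1,2]$. Let $\Psi_0$ be $\chi D$ multiplied by a $K$-cutoff of the origin in $x'$, with $K\ge1$. For $K$ large, $f_0+\Psi_0$ has negative second derivative everywhere in the directions of $E$ orthogonal to $e$.

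The $\alpha$-axis is invariant under the gradient flow of $f_0+\Psi_0$. Since $D(\alpha,0)<0$ on $[1,2]$, the derivative along this axis is negative for $0<\alpha<3$.

Let $Q$ be the isometry with $Qe_u=-e$ and $Qe=e_u$ that fixes $x'$. On the unit ball around $3e$,
$$(f_0+\Psi_0)(x)=f_0\big(Q^{-1}(x-3e)\big)-3\varepsilon .$$
Take a density point $z^\circ\in V$ of the set $V$ in Theorem 5.1, and put
$$\Psi(x)=\Psi_0(x)-W\big(z^\circ+Q^{-1}(x-3e)\big),\qquad V'=QH(V-z^\circ).$$
Property (a) follows from Theorem 5.1(a).

Near $3e$, in the variable $z^\circ+Q^{-1}(x-3e)$, equation (1.1) becomes (4.1) with $z=z^\circ+H^{-1}Q^{-1}v$. For $v=0$, the trajectory from $e/2$ follows the axis. It reaches the point corresponding to $z^\circ+re_u\in O$ before meeting the support of the term containing $W$. Continuous dependence on $(x_0,v)$ and Theorem 5.1(b) now give (b). $\square$

**Proof of Theorem 1.2.** Take $d=1000N$, so that $n=4\cdot10^8+5$. For larger $n$ it suffices to add a positive definite quadratic form in the extra variables.

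Choose orthogonal maps $U^1,\dots,U^k$ of $E$ such that every unit vector of $E$ is within $\theta$ of some $U^le$. Extend them by the identity on $E^\perp$, so that they preserve $f_0$. Let $\mathsf P$ be the standard Gaussian measure on the pairs $(x_0,v)$. We define inductively
$$f_i(x)=f_{i-1}(x)+\Lambda_i^2\,\Psi(U_i^{-1}x/\Lambda_i),\qquad U_i\in\{U^1,\dots,U^k\},$$
and write $\pi_i$ for the probability that the trajectory for $f_i$ is unbounded.

The function $f_{i-1}-f_0$ has bounded gradient. Every trajectory for $f_{i-1}$ therefore has bounded component in $E^\perp$. Choose $\Lambda_i$ so large that $f_{i-1}-f_0$ is supported in $\{|x|<\Lambda_i/4\}$, and that the following hold outside a set of pairs of probability $2^{-i}$.

1. One has $|x_0|<\Lambda_i/4$ and $|v|\le\theta\Lambda_i$, and $(U^l)^{-1}v/\Lambda_i\in V'$ for every $l$.
2. If the trajectory for $f_{i-1}$ is bounded, it stays in $\{|x|<\Lambda_i/4\}$.
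3. If it is unbounded, its first point on the sphere $|x|=\Lambda_i/2$ is within $\theta\Lambda_i$ of $\Lambda_iU^le/2$ for some $l$.

The first condition can be met because $V'$ has density $1$ at the origin. The other two hold for each fixed pair once $\Lambda_i$ is large.

Let $U_i$ be the $U^l$ that accounts for the largest probability in condition 3. By Lemma 6.1(b) and scaling, the corresponding trajectories are bounded for $f_i$. Those in condition 2 are unchanged. Hence
$$\pi_i\le(1-1/k)\,\pi_{i-1}+2^{1-i},$$
and $\pi_i\to0$.

The added terms have disjoint supports tending to infinity and a common Lipschitz constant for their gradients. Thus $f=\lim f_i$ is $\mathcal C^{1+}$, and its Hessian has a negative eigenvalue almost everywhere. The trajectories in condition 2 are also trajectories for $f$. They have probability at least $1-\pi_{i-1}-2^{-i}$, so almost every trajectory for $f$ is bounded.

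By Proposition 2.1, almost every trajectory converges to a nondegenerate critical point at which the Hessian has a negative eigenvalue. Such a point is not a local minimizer. It is a local maximizer only if its Hessian is negative definite, and then no nonconstant trajectory converges to it. For almost every $v$ the critical points are countable, so constant trajectories account for a null set of pairs. The limit is therefore almost always a nondegenerate saddle point. $\square$

For almost every tilt, a global minimizer attracts a neighborhood, so some loss of probability is unavoidable when minimizers exist. That loss can be arbitrarily small.

**Corollary 6.2.** *Let $n\ge4\cdot10^8+5$, let $\delta>0$, and let $(x_0,v)$ have any absolutely continuous distribution. There is a $\mathcal C^{1+}$ function, equal to $|x|^2$ outside a bounded set, for which the solution of (1.1) converges to a nondegenerate saddle point with probability at least $1-\delta$.*

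**Proof.** Take $f$ from Theorem 1.2 and a ball containing the trajectory with probability at least $1-\delta$. With $\chi$ a $1$-cutoff of that ball, use $\chi f+(1-\chi)|x|^2$. $\square$

Weak derivatives of high order do not prevent the phenomenon either.

**Corollary 6.3.** *If $k\ge1$ is an integer and $n\ge10^9k$, the function in Theorem 1.2 can be chosen with all its distributional derivatives of order at most $k$ in $L^2_{\rm loc}$.*

**Proof.** Take $d=2000Nk$. The functions $W_B$ of generation $j$ are built from fixed smooth functions and from cutoffs whose length scales, in all the variables including $u$, are at least $\Delta^2$. Their derivatives of order at most $k$ are therefore $O_k(\Delta^{-2k})$.

By Proposition 4.4, for $j\ge2$ their supports have total measure $O(h^d)$. The squared $L^2$ norms of these derivatives, summed over generation $j$, are thus $O_k(h_j^{d-1200Nk})$. This is summable in $j$. The passage from $W$ to $f$ preserves local square integrability. $\square$

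The linear dependence of $n$ on $k$ cannot be improved in order. If $k>n/2+2$, such a function is $\mathcal C^2$ by the Sobolev embedding theorem, and its saddle points are avoided.

**Remark 6.4.** For almost every $(x_0,v)$, the function of Theorem 1.2 has a classical second-order expansion with invertible Hessian at the limit of the trajectory, and so is twice epi-differentiable there. By Propositions 2.1 and 2.2, it is not strictly twice epi-differentiable at that limit, again for almost every $(x_0,v)$. Tilting supplies the property in part (a) of [10, Theorem 6.1], but it need not supply the property in part (b), and the difference can decide the outcome of descent. We do not know the least dimension in which this happens.
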